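# Finite Model Finding in SMT with Conditional Terms: Completeness and Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reynolds, Tinelli and Barrett gave an SMT procedure that searches for finite models by instantiating quantifiers with ground terms, and proved that its answers are correct. We strengthen this result for a variant that instantiates with if-then-else terms. We assume that quantifiers range over free sorts and that the background theory has a decidable quantifier-free fragment.

On an input with $q$ universal formulas of at most $n$ variables each and a smallest model of size $k$, the variant finds a smallest model with at most $qk^n$ instances. For fixed $n$, their total size, with shared subterms, is polynomial in $k$ and the input size. The variant is also refutationally complete modulo every such theory for which any sound algorithm is.

The conditional terms are necessary. Without them, every strategy that uses candidate models of minimum size needs at least $(k-3)!$ instances on a family with binary function symbols, where the variant needs at most $k$. We determine this factorial growth up to a factor $2^{O(k)}$, and show that the exponent in our size bound is within one of optimal. The bounds concern the ground problems generated, not the time needed to solve them.

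## 1 Introduction

SMT solvers usually handle a universally quantified formula by passing some of its ground instances to a quantifier-free solver. On its own, this can only establish unsatisfiability. The procedure FM-Solve of Reynolds, Tinelli and Barrett [17] can establish satisfiability as well. It computes a smallest model of the current instances, chooses a term for each element of that model, and uses these terms to instantiate the formulas that the model violates. Unlike MACE-style model finders, it introduces no interchangeable domain constants.

The correctness theorem for FM-Solve [17, Theorem 2] says that, given a sound ground solver and a sound instantiation heuristic, the answers sat and unsat are correct. It does not say when an answer is reached or how many instances are needed. The second question exposes a weakness of the approach. A term that denotes an important element in one candidate model may denote an irrelevant one in the next, so the work spent on one candidate need not carry over.

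We remove this weakness with a fixed sequence of if-then-else terms, which we call *names*. In every interpretation, the names list the elements generated by the terms of the input in breadth-first order. Since names are terms, the instances they produce are consequences of the input, and no symmetry is introduced.

For quantifiers over free sorts and any background theory with a decidable quantifier-free fragment, we obtain the following.

* The resulting procedure finds a smallest finite model whenever there is a finite model. It refutes every input that some finite set of ground instances refutes. In both cases it adds at most $q\kappa^n$ instances. Here $\kappa$ is the smallest model size or, for a refutation, the number of names needed per sort (Theorem 1).
* The procedure is refutationally complete exactly when the unsatisfiable inputs over the theory are recursively enumerable (Theorem 2).
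* Suppose candidates have minimum size and conditional terms are not allowed. In pure equality logic with function symbols of arity $r$, the worst-case number of instances needed to find a model of size $k$ is $(k!)^{r-1}2^{\Theta(k)}$ (Theorems 3 and 4). The lower bound holds for every choice of representative terms and every sound heuristic.
* Our ground problems have size $O(\kappa^{n+1})$ times a polynomial in the input size. With candidates of minimum size, size $\Omega(\kappa^n)$ is unavoidable even if arbitrary conditional terms are allowed (Theorem 5).

Sections 2 and 3 cover earlier work and notation. Section 4 constructs the names, and Section 5 gives the procedure and its analysis. Section 6 proves the lower bounds.

## 2 Related Work

MACE-style model finders [10, 4] ground the input over $k$ domain constants. This takes at most $qk^n$ instances, but a failure excludes only the cardinality tried. The symmetry among the constants is reduced by extra constraints [4, 14]. Breadth-first numbering is a known way to remove such symmetry, used for instance for automata by Ulyantsev et al. [19]. Our names express this numbering by terms. Merging several witnesses into one conditional term is also a known device, in proof theory [7] and in program synthesis [8].

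For pure first-order logic, the calculi of Bry and Torge [3] and of de Nivelle and Meng [5] are complete for both refutation and finite satisfiability. Completeness conditions for the approach of [17] are discussed in Reynolds' dissertation [15]. Ge and de Moura [6] and Reynolds et al. [16] give completeness results for model-based and enumerative instantiation. Löding et al. [9] prove systematic instantiation of an uninterpreted sort complete modulo first-order background theories. Recent related results are due to Murali et al. [13] and to Briefs and Weidenbach [2].

We therefore do not claim the mere combination of the two kinds of completeness as new. It can also be obtained by running a MACE-style search beside a fair enumeration of ordinary instances. That combination is subject to the factorial lower bound on refutations in Theorem 3, whereas our procedure is not. Our contributions are the size bounds for a single instantiation loop, the accompanying lower bounds, and Theorem 2, which does not assume that the theory is first-order axiomatizable.

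Lower bounds on the size of Herbrand refutations are classical [18]. Ours also apply to satisfiable inputs and are stated in terms of the smallest model. The constructions adapt Moore's combination locks [12] and the standard adversary argument for the pigeonhole principle.

## 3 Preliminaries

We use many-sorted first-order logic with equality. A *background theory* $T_0$ consists of an effectively presented signature $\Sigma_0$, containing the Boolean sort, and a class of $\Sigma_0$-interpretations. Throughout, we assume that satisfiability of quantifier-free formulas in $T_0$ is decidable. We do not assume stable infiniteness or compactness.

An input signature $\Sigma$ extends $\Sigma_0$ with $s\ge1$ *free sorts* and finitely many *free function symbols*. These symbols may mix free and background sorts arbitrarily, and they include predicates. Each free sort $S$ has a distinguished constant $e_S$.

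An *interpretation* is always a $\Sigma$-interpretation whose $\Sigma_0$-reduct belongs to $T_0$, and satisfiability is understood accordingly. We take the domains of the free sorts to be disjoint and write $U(\mathcal I)$ for their union. The *size* of $\mathcal I$ is $|U(\mathcal I)|$, and $\mathcal I$ is *finite* if its size is.

The *conditional term* $\mathsf{ite}(\varphi,t,u)$, with $\varphi$ quantifier-free, denotes $t$ if $\varphi$ holds and $u$ otherwise. An expression is *plain* if it contains no conditional term, and *ground* if it contains no variable. As in SMT solvers, expressions share their subexpressions. Their *size* is the number of nodes and edges of the resulting graph. Conditional terms can be removed from a ground formula at linear cost by introducing a defined constant for each.

A *problem* is a pair $\psi=(F_0,Q)$, read as a conjunction. Here $F_0$ is a finite set of plain ground formulas, and $Q$ is a set of $q$ formulas $\forall\mathbf x\,\varphi$. Each $\varphi$ is plain and quantifier-free, and $\mathbf x$ lists its variables, between $1$ and $n$ of them, all of free sort. The size $|\psi|$ includes the constants $e_S$. An *instance* is obtained from some $\varphi$ by substituting ground terms for $\mathbf x$.

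Every input of [17] can be put in this form without changing the sizes of its models. Treat free variables as constants, and expand quantifiers over built-in sorts of fixed finite cardinality using distinct fresh constants. Then Skolemize and name nested universal subformulas by fresh predicates. Our bounds refer to the resulting problem.

**Definition 1 (Generators).** The *generators* of $\psi$ are the constants $e_S$ and the non-variable terms of free sort that occur in $\psi$. A set $D\subseteq U(\mathcal I)$ is *closed* if every generator takes a value in $D$ whenever its variables do. We say that $Q$ *holds on* $D$ if the body of each formula of $Q$ is true whenever its variables take values in $D$.

Suppose $D$ contains the values of all $e_S$. The *restriction* $\mathcal I|D$ has the same background reduct as $\mathcal I$, and its free domains are those of $\mathcal I$ intersected with $D$. Its free functions agree with those of $\mathcal I$, except that a result of free sort $S$ outside $D$ is replaced by the value of $e_S$.

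**Lemma 1.** *Let $\alpha$ be a quantifier-free expression whose variables are assigned values in $D$. If all subterms of $\alpha$ of free sort have their $\mathcal I$-values in $D$, then $\alpha$ has the same value in $\mathcal I$ and in $\mathcal I|D$. In particular, if $\mathcal I\models F_0$, $D$ is closed and $Q$ holds on $D$, then $\mathcal I|D\models\psi$.*

*Proof.* The first claim follows by induction on $\alpha$, since no result is replaced during its evaluation. For the second, every subterm of $\psi$ of free sort is a variable or a generator. ∎

**Lemma 2.** *A satisfiable finite set $F$ of ground formulas has a finite model. It is decidable whether $F$ is satisfiable, and whether it has a model of size at most a given $k$.*

*Proof.* Let $X$ consist of the constants $e_S$ and the subterms of $F$ of free sort. By Lemma 1, any model of $F$ can be restricted to the values of $X$. So $F$ has a model of size at most $k$ exactly when it has a model in which $X$ takes at most $k$ values. Satisfiability is the case $k=|X|$.

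Remove the conditional terms and apply Ackermann's reduction [1], which replaces applications of free symbols by variables and adds the congruence implications between them. The result is a Boolean combination of $\Sigma_0$-atoms and of equalities between variables standing for the terms of $X$. Each sort-respecting partition of $X$ into at most $k$ classes fixes the truth values of these equalities. What remains is a quantifier-free $\Sigma_0$-formula, whose satisfiability is decidable. ∎

## 4 Naming Domain Elements

Fix a problem $\psi$ and an order on its generators. A *cell* is a generator together with a positive integer index for each of its variables. Its *level* is its largest index, or $0$ if the generator is ground. We order cells by level, then by generator, then lexicographically by indices.

**Definition 2 (Names).** For each free sort $S$ and index $j\ge1$ we define a ground term $d^S_j$, called a *name*. The *term of a cell* is its generator with each variable of sort $S$ and index $i$ replaced by $d^S_i$.

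Let $d^S_1=e_S$. Given the names of index at most $j$, let $u_1,\dots,u_M$ be the terms of the cells of level at most $j$, in order. For a term $u$ of sort $S'$, put
$$\mathsf{new}_0(u)=\mathsf{true},\qquad \mathsf{new}_j(u)=\mathsf{new}_{j-1}(u)\wedge u\not\approx d^{S'}_j .$$
Let $u^S$ be $u$ if $S'=S$, and $e_S$ otherwise. Then
$$d^S_{j+1}=\mathsf{ite}\bigl(\mathsf{new}_j(u_1),u_1^S,\ \mathsf{ite}(\mathsf{new}_j(u_2),u_2^S,\ \dots\ \mathsf{ite}(\mathsf{new}_j(u_M),u_M^S,e_S)\dots)\bigr).$$

**Example 1.** With one free sort and generators $e,f(x),g(x)$, we have $d_1=e$, and $d_2$ is equivalent to
$$\mathsf{ite}(f(e)\not\approx e,\ f(e),\ \mathsf{ite}(g(e)\not\approx e,\ g(e),\ e)).$$
The name $d_3$ denotes the first of $f(d_1),g(d_1),f(d_2),g(d_2)$ that differs from both $d_1$ and $d_2$. It denotes $e$ if there is none. ∎

For an interpretation $\mathcal I$, let $D_j$ be the set of values of the names of index at most $j$.

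To compare names with plain terms, let $W_0$ be the set of constants $e_S$. Let $W_{h+1}$ consist of $W_h$ and all terms obtained from generators by substituting terms of $W_h$ for their variables. We write $B_h$ for the set of values of $W_h$ in $\mathcal I$. The union of the sets $B_h$ is closed.

**Lemma 3.** *The following hold in every interpretation.*

1. *If $D_j$ is closed, then $D_{j+1}=D_j$. Otherwise $D_{j+1}=D_j\cup\{v\}$, where $v$ is the value of the first cell whose value lies outside $D_j$.*
2. *If $|D_{j+1}|\le j$, then $D_j$ is closed.*
3. *$B_h=D_j$ for $j=|B_h|-s+1$.*

*Proof.* The values of the cells of level at most $j$ are exactly the values that the generators take on $D_j$. These cells precede all others. If their values all lie in $D_j$, then each $d^S_{j+1}$ evaluates to $e_S$. Otherwise $d^S_{j+1}$ evaluates to $v$ when $S$ is the sort of $v$, and to $e_S$ for the other sorts. This proves Point 1.

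For Point 2, suppose $D_j$ is not closed. By Point 1, none of $D_1,\dots,D_j$ is closed, so $|D_{j+1}|=s+j>j$.

For Point 3, we have $B_0=D_1$. Suppose $B_h=D_j$. Then $B_{h+1}$ consists of $D_j$ and the values of the cells of level at most $j$. If $i\ge j$ and $D_i\subsetneq B_{h+1}$, one of these cells has its value outside $D_i$. By Point 1, $D_{i+1}$ then adds exactly one element, which lies in $B_{h+1}$. So $B_{h+1}$ is reached after $|B_{h+1}|-|B_h|$ steps. ∎

A *named instance* is an instance obtained by substituting names for variables. Its *level* is the largest index used. Let $G_j$ consist of $F_0$ and all named instances of level at most $j$. Thus $\mathcal I\models G_j$ exactly when $\mathcal I\models F_0$ and $Q$ holds on $D_j$.

**Lemma 4.** *There are at most $qj^n$ named instances of level at most $j$, and $G_j$ has size $O(s|\psi|j^{n+1})$.*

*Proof.* The first claim is immediate. Each subexpression of $\psi$ has at most $n$ variables, so it has at most $j^n$ copies with names of index at most $j$ in place of its variables. These copies include all the instances and cell terms needed. They contribute $O(|\psi|j^n)$ nodes and edges.

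There are at most $|\psi|j^n$ cells of level at most $j$. For each of them and each $i<j$, Definition 2 adds $O(1)$ nodes and edges for $\mathsf{new}_i$ and at most $s$ conditionals. ∎

The next lemma shows that names lose no refutations. This needs an argument, because an arbitrary ground term need not lie in any $W_h$, and compactness is not available.

**Lemma 5.** *The following are equivalent.*

1. *Some $G_j$ is unsatisfiable.*
2. *$F_0\cup E$ is unsatisfiable for some finite set $E$ of instances.*
3. *For some $h$, there is no model of $F_0$ in which $Q$ holds on $B_h$.*

*If Point 3 holds for $h$, then Point 1 holds for $j=|W_h|$.*

*Proof.* Point 1 clearly implies Point 2. By Lemma 3, $B_h\subseteq D_{|W_h|}$ in every interpretation. So Point 3 implies Point 1, with the stated bound.

Now assume that Point 3 fails, and let $E$ be a finite set of instances. List the subexpressions of the terms substituted in $E$, each after its own subexpressions. Let $N$ be the length of the list. Choose $\mathcal I\models F_0$ in which $Q$ holds on $B_{2^N}$.

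We go through the list while maintaining an integer interval $[a,b]$, initially $[0,2^N]$. The invariant is that each processed expression has the same value in all $\mathcal I|B_h$ with $a\le h\le b$, and that this value lies in $B_a$ if its sort is free.

An expression preserves the invariant automatically unless it is an application of a function symbol $f$, possibly a constant, with a free result sort $S$. In that case, let $v$ be the result of applying $f^{\mathcal I}$ to the values already found for the arguments. Let $c=(a+b)/2$.

* If $v\in B_c$, continue with $[c,b]$. The value is $v$ throughout this interval.
* If $v\notin B_c$, continue with $[a,c]$. The value is that of $e_S$ throughout this interval.

The interval is halved at most $N$ times, so $a<b$ at the end. In $\mathcal I|B_b$, all terms substituted in $E$ have values in $B_a$. On such values the bodies of $Q$ are true in $\mathcal I$, and all generators take values in $B_{a+1}\subseteq B_b$. By Lemma 1, $\mathcal I|B_b\models F_0\cup E$. So Point 2 fails. ∎

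**Definition 3.** If $\psi$ has a finite model, $\kappa(\psi)$ is the smallest size of one. Otherwise $\kappa(\psi)$ is the least $j\ge1$ such that $G_j$ is unsatisfiable, or $\infty$ if there is none.

By Lemma 5, if the instances over $W_h$ refute $\psi$, then $\kappa(\psi)\le|W_h|$. There is also a bound that counts elements instead of terms.

**Proposition 1.** *Let $\psi$ be unsatisfiable and let $b\ge1$. Suppose that, in models of $F_0$, $Q$ never holds on a set of more than $b$ elements. Then $\kappa(\psi)\le b+1$.*

*Proof.* A model of $G_{b+1}$ would have $|D_{b+1}|\le b$. Then $D_b$ would be closed by Lemma 3, and Lemma 1 would give a model of $\psi$. ∎

## 5 Finite Model Finding with Conditional Terms

Figure 1 shows the procedure. It differs from FM-Solve in two ways: elements are represented by names, and violations are repaired at the lowest level first. The parameter $\mathcal H$ is any terminating heuristic that inspects the candidate model and proposes named instances. We assume neither soundness nor fairness of $\mathcal H$.

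> **CFM-Solve$_{\mathcal H}(F_0,Q)$**
>
> **Input:** A problem $\psi=(F_0,Q)$
> **Output:** sat or unsat
>
> Start with $F=F_0$.
>
> 1. If $F$ is unsatisfiable, return unsat.
> 2. Choose a model $\mathcal M$ of $F$ of minimum size, the *candidate*. Let $k$ be its size.
> 3. If $\mathcal M\models G_k$, return sat. Otherwise let $j$ be least such that $\mathcal M\not\models G_j$.
>
>    (a) Add to $F$ a named instance of level $j$ that is false in $\mathcal M$.
>
>    (b) Add to $F$ the instances of level at most $j$ proposed by $\mathcal H$.
>
>    Go to Step 1.

**Fig. 1.** Finite model finding with conditional terms.

All steps are effective. Lemma 2 handles Step 1 and computes $k$. The candidate is accessed only through the truth values of finitely many ground formulas. These can be fixed one at a time, using Lemma 2 to keep the choices consistent with a model of $F$ of size $k$.

**Lemma 6.** *If a candidate $\mathcal M$ has size $k$, then $U(\mathcal M)=D_k$.*

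*Proof.* By Lemma 3, $D_k$ is closed and contains the values of all names. Hence it contains the values of all cell terms. Every subterm of $F$ of free sort is a cell term or a nest of conditionals whose branches end in cell terms. So $\mathcal M|D_k\models F$ by Lemma 1. The claim follows from the minimality of $\mathcal M$. ∎

**Theorem 1.** *Let $T_0$ have a decidable quantifier-free fragment, let $\psi$ be a problem, and let $\kappa=\kappa(\psi)$. For every heuristic $\mathcal H$, every run of CFM-Solve$_{\mathcal H}$ on $\psi$ has the following properties.*

1. *It returns sat if and only if $\psi$ has a finite model. The last candidate is then a model of $\psi$ of minimum size.*
2. *It returns unsat if and only if $F_0$ together with some finite set of instances is unsatisfiable. In that case $\psi$ is unsatisfiable.*
3. *It terminates if and only if $\kappa$ is finite. It then adds at most $q\kappa^n$ instances, takes at most $q\kappa^n+1$ rounds, and keeps $F$ of size $O(s|\psi|\kappa^{n+1})$.*

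*Proof.* Soundness) At all times $F$ consists of $F_0$ and finitely many instances, so every model of $\psi$ is a model of $F$. If the run returns unsat, then $\psi$ is unsatisfiable, the condition of Point 2 holds, and $\kappa$ is finite by Lemma 5.

If the run returns sat, then $\mathcal M\models F_0$ and $Q$ holds on $D_k$. By Lemma 6, $\mathcal M\models\psi$. A smaller model of $\psi$ would be a smaller model of $F$, so $k=\kappa$.

Termination) Suppose $\kappa$ is finite. We claim that $j\le\kappa$ whenever Step 3 adds instances. If $\psi$ has a finite model, then $F$ has a model of size $\kappa$, so $j\le k\le\kappa$. Otherwise $G_\kappa$ is unsatisfiable, so $\mathcal M\not\models G_\kappa$, and $j\le\kappa$ because $j$ is least.

Hence $F\subseteq G_\kappa$ throughout the run. The instance added in Step 3(a) is false in a model of $F$, so it is new. Lemma 4 now gives termination and the bounds in Point 3.

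Completeness) If $\psi$ has a finite model, then $\kappa$ is finite and the run terminates. By soundness, it returns sat. If the condition of Point 2 holds, then $\psi$ is unsatisfiable and $\kappa$ is finite by Lemma 5. The run terminates and, by soundness, returns unsat. ∎

### 5.1 Model-Based Instantiation

Step 3 does not require evaluating all instances one by one. The heuristic $\mathcal H_m$ of [17] supplies the instance needed, provided the elements are suitably ordered.

That heuristic visits tuples of elements in lexicographic order, starting with the least. At a tuple $\mathbf v$, it evaluates the body $\varphi$ and finds a number $c$ such that all tuples agreeing with $\mathbf v$ in the first $c$ positions give $\varphi$ the same value. It reports $\mathbf v$ if that value is false. It then moves to the next tuple that does not agree with $\mathbf v$ in these positions.

Define the *rank* of an element as the least index of a name denoting it. This exists by Lemma 6. The rank of a tuple is the largest rank of its entries.

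**Proposition 2.** *Order each free domain by rank. If $\mathcal M\not\models\forall\mathbf x\,\varphi$, then $\mathcal H_m$ reports a falsifying tuple of least rank.*

*Proof.* Let $\mathbf u$ be the lexicographically first falsifying tuple of least rank. Let $\mathbf v$ be the last visited tuple with $\mathbf v\le\mathbf u$, and let $c$ be the number found at $\mathbf v$. Then $\mathbf u$ and $\mathbf v$ agree in their first $c$ positions. Let $\mathbf u'$ consist of these $c$ entries followed by least elements. It is falsifying, its rank is at most that of $\mathbf u$, and $\mathbf u'\le\mathbf v\le\mathbf u$. By the choice of $\mathbf u$, all three tuples are equal. ∎

### 5.2 Refutational Completeness

We call the procedure *refutationally complete for $T_0$* if it returns unsat on every unsatisfiable problem, over every input signature. By Theorem 1, this does not depend on $\mathcal H$ or on the run.

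**Example 2.** Over the standard integers, let $\mu$ map a free sort to the integers, and consider $\forall x\ 0\le\mu(f(x))<\mu(x)$. This problem is unsatisfiable. However, for every $h$ it holds on $B_h$ in the interpretation with domain $\mathbb N$, $e=0$, $f(i)=i+1$ and $\mu(i)=h+1-i$. So the procedure does not terminate. ∎

We now show that a single such example rules out every complete algorithm, whether or not it uses instantiation.

**Theorem 2.** *Let $T_0$ have a decidable quantifier-free fragment. CFM-Solve is refutationally complete for $T_0$ if and only if the set of unsatisfiable problems over $T_0$ is recursively enumerable. Both conditions hold if $T_0$ is the class of all models of a set of first-order sentences.*

*Proof.* If the procedure is refutationally complete, it semi-decides unsatisfiability.

Conversely, suppose it fails to refute an unsatisfiable problem $\psi=(F_0,Q)$. By Theorem 1 and Lemma 5, for every $h$ there is a model $\mathcal I_h$ of $F_0$ in which $Q$ holds on $B_h$. Below, generators and the sets $B_h$ are always those of $\psi$.

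The deterministic two-counter machines that run forever from zero counters do not form a recursively enumerable set [11]. Given a machine $R$, we construct a problem $\psi_R$ that is unsatisfiable exactly when $R$ runs forever.

Add a free sort $Z$ with a constant $z$ and functions $\mathsf{nx},\mathsf{pr},c_1,c_2:Z\to Z$. Add a predicate $\mathsf{At}_l$ on $Z$ for each instruction $l$, where $1$ is the initial instruction. Add a predicate $\mathsf{In}$ on $Z\times S$ for each original free sort $S$. We write $\mathsf{In}(y,\mathbf x)$ for the conjunction of $\mathsf{In}(y,x)$ over the variables $x$ of $\mathbf x$. The problem $\psi_R$ consists of $F_0$ and the universal closures of the following formulas.

(a) $\mathsf{nx}(y)\not\approx z$, $\ \mathsf{pr}(\mathsf{nx}(y))\approx y$, $\ \mathsf{At}_1(z)$, $\ c_1(z)\approx z$ and $c_2(z)\approx z$.

(b) For each transition of $R$ from $l$ to $l'$,
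$$\mathsf{At}_l(y)\wedge\beta\ \Rightarrow\ \mathsf{At}_{l'}(\mathsf{nx}(y))\wedge c_1(\mathsf{nx}(y))\approx t_1\wedge c_2(\mathsf{nx}(y))\approx t_2 .$$
The guard $\beta$ is $\mathsf{true}$, $c_i(y)\approx z$ or $c_i(y)\not\approx z$, as the transition requires. The term $t_i$ is $c_i(y)$, $\mathsf{nx}(c_i(y))$ or $\mathsf{pr}(c_i(y))$, according to whether counter $i$ is kept, incremented or decremented. Decrements are guarded by a nonzero test.

(c) $\mathsf{In}(z,e_S)$, $\ \mathsf{In}(y,x)\Rightarrow\mathsf{In}(\mathsf{nx}(y),x)$, and $\mathsf{In}(y,\mathbf x)\Rightarrow\mathsf{In}(\mathsf{nx}(y),\gamma)$ for each generator $\gamma$ with variables $\mathbf x$.

(d) $\mathsf{At}_l(y)\wedge\mathsf{In}(y,\mathbf x)\Rightarrow\varphi$ for each instruction $l$ and each $\forall\mathbf x\,\varphi$ in $Q$.

Suppose $R$ halts after $h$ steps. Expand $\mathcal I_h$ by interpreting $Z$ as $\mathbb N$ with zero, successor and predecessor. Let $\mathsf{At}_l$, $c_1$ and $c_2$ describe the computation up to time $h$, with every $\mathsf{At}_l$ false afterwards. Let $\mathsf{In}(i,\cdot)$ define $B_i$. This is a model of $\psi_R$.

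Suppose $R$ runs forever and $\psi_R$ has a model. Let the configuration after $h$ steps be $(l,v_1,v_2)$. By induction on $h$, (a) and (b) give $\mathsf{At}_l(\mathsf{nx}^h(z))$ and $c_i(\mathsf{nx}^h(z))\approx\mathsf{nx}^{v_i}(z)$. By (c), $\mathsf{In}(\mathsf{nx}^h(z),\cdot)$ is true on $B_h$. By (d), $Q$ holds on every $B_h$, and hence on their union. This union is closed, so Lemma 1 gives a model of $\psi$, a contradiction. This completes the reduction.

Finally, let $T_0$ be first-order axiomatizable and let $\psi$ be unsatisfiable. Then $F_0$ together with all instances over $\bigcup_hW_h$ is unsatisfiable, again by Lemma 1. By compactness, a finite subset is unsatisfiable, and Theorem 1 applies. ∎

## 6 Lower Bounds

The bounds in this section need no background theory beyond the Booleans and use one free sort. They apply to the following general kind of computation.

**Definition 4 (Minimal run).** A *minimal run* on $\psi$ starts from $F=F_0$ and adds instances to $F$ in any manner. The instances may contain additional free constants. It returns unsat only if $F$ is unsatisfiable. It returns sat only if some model of $F$ of minimum size satisfies $\psi$. The run is *plain* if all its instances are plain.

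Runs of CFM-Solve are minimal runs. On the problems below, runs of FM-Solve with candidates of minimum size are plain minimal runs, because proxies and clausification add only Boolean variables. This holds for any choice of representative terms and any heuristic satisfying the hypothesis of [17, Theorem 2], with or without E-matching.

### 6.1 Plain Terms

Fix $r\ge1$. We use constants $e,a$, a unary function symbol $p$, two $r$-ary function symbols $f,g$, and unary predicates $L_1,\dots,L_k$, where $k\ge3$. For $i\ge2$, the set of *keys* $K_i$ is
$$K_i=\{\,o(x,p^{j_2}(x),\dots,p^{j_r}(x))\ \mid\ o\in\{f,g\},\ 0\le j_2,\dots,j_r\le i-2\,\}.$$
The problem $\psi_k$ has $F_0=\{L_1(e),L_2(a)\}$ and one universal formula, whose body is the conjunction of the clauses
$$\neg L_i(x)\vee\neg L_l(x)\qquad(1\le i<l\le k),\tag{1}$$
$$\neg L_i(x)\vee\bigvee_{t\in K_i}L_{i+1}(t)\qquad(2\le i<k).\tag{2}$$

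The problem $\psi'_k$ adds to this body the clause
$$\neg L_k(x)\tag{3}$$
and, for each non-ground generator $\gamma$ of $\psi_k$, the clauses
$$\neg L_i(x)\vee L_1(\gamma)\vee\dots\vee L_{i+1}(\gamma)\qquad(1\le i<k).\tag{4}$$
It also has a second universal formula, with the clauses
$$\neg L_i(x)\vee\neg L_i(y)\vee x\approx y\qquad(1\le i\le k).\tag{5}$$
The two problems have the same generators, and both have size $k^{O(r)}$.

Let $2\le m\le k$ and $w=(w_2,\dots,w_{m-1})\in K_2\times\dots\times K_{m-1}$. The *lock* $\mathcal A_w$ is the following interpretation with domain $\{1,\dots,m\}$.

* The constant $a$ denotes $2$, and all other constants denote $1$.
* The predicate $L_i$ holds only at $i$, and nowhere if $i>m$.
* $p(i)=\max(i-1,1)$.
* If $w_i=o(x,p^{j_2}(x),\dots,p^{j_r}(x))$, then $o(i,i-j_2,\dots,i-j_r)=i+1$. All other values of $f$ and $g$ are $1$.

Since $|K_i|=2(i-1)^{r-1}$, the number of locks of size $m$ is
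$$N_r(m)=2^{m-2}\,((m-2)!)^{r-1}.$$

**Lemma 7.** *A plain ground term denotes $m$ in at most one lock of size $m$.*

*Proof.* We prove the following by induction on $t$. If $t$ denotes $i\ge2$ in $\mathcal A_w$ and $i'\ge2$ in $\mathcal A_{w'}$, then $i=i'$ and $w_l=w'_l$ for $2\le l<i$. The lemma is the case $i=i'=m$.

If $t$ is a constant, then $t=a$ and $i=i'=2$. If $t=p(u)$, then $u$ denotes $i+1$ and $i'+1$, and the induction hypothesis applies.

Let $t=o(u_1,\dots,u_r)$ with $o\in\{f,g\}$. In $\mathcal A_w$ this must be the application prescribed by $w_{i-1}$, and in $\mathcal A_{w'}$ the one prescribed by $w'_{i'-1}$. So every argument has a value of at least $2$ in both locks. By induction, each argument has the same value in both. The hypothesis for $u_1$ gives $i=i'$ and $w_l=w'_l$ for $l<i-1$. The symbol $o$ and the argument values determine the key, so $w_{i-1}=w'_{i-1}$ as well. ∎

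**Theorem 3.** *Let $r\ge1$ and $k\ge3$.*

1. *The smallest model of $\psi_k$ has size $k$. Every terminating plain minimal run on $\psi_k$ adds at least $N_r(k-1)$ instances. CFM-Solve adds at most $k$, of total size $k^{O(r)}$.*
2. *The problem $\psi'_k$ is unsatisfiable. Every set of plain instances that refutes it has at least $N_r(k)$ members. CFM-Solve refutes it with at most $2k^2$ instances, all in $G_k$. Moreover, a definitional clausal form of $G_k$ has a resolution refutation of size $k^{O(r)}$, using ground equality axioms.*

*Proof.* To show Point 1, observe that in a model of $\psi_k$ the predicates $L_1,\dots,L_k$ are nonempty by $F_0$ and (2), and disjoint by (1). Every lock of size $k$ is a model. So $\kappa(\psi_k)=k$, and the upper bound is Theorem 1 with $q=n=1$.

When a minimal run returns sat, $F$ has no model of size $k-1$. A lock of size $k-1$ satisfies $F_0$, and it satisfies (1) and (2) at every element except $k-1$. So for each such lock, $F$ contains an instance at a term denoting $k-1$ in it. In a plain run, these terms are pairwise distinct by Lemma 7.

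To show Point 2, consider a lock of size $k$. At the element $i$, every generator has value at most $i+1$. So the lock satisfies $F_0$, (1), (2), (4) and (5), and it violates (3) only at the element $k$. A refuting set must therefore contain, for each such lock, an instance at a term denoting $k$. Lemma 7 gives the lower bound.

It remains to refute $G_k$. This shows $\kappa(\psi'_k)\le k$, and the claim about CFM-Solve then follows from Theorem 1 and its proof.

For each $j<k$, let $u_1,\dots,u_M$ be the cell terms in the definition of $d_{j+1}$. The clausal form has fresh constants $z_1,\dots,z_M$ for the conditionals, where $z_1$ stands for $d_{j+1}$. We put $z_{M+1}=e$. It has Boolean variables $b_l$ for the conditions $\mathsf{new}_j(u_l)$. The defining clauses are
$$\neg b_l\vee z_l\approx u_l,\qquad b_l\vee z_l\approx z_{l+1},\qquad \neg b_l\vee u_l\not\approx d_i\ \ (i\le j),\qquad b_l\vee\bigvee_{i\le j}u_l\approx d_i .$$

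The unit $L_1(d_1)$ is in $F_0$. Assume that $L_i(d_i)$ has been derived for all $i\le j$, where $j<k$. We derive $L_{j+1}(d_{j+1})$ in four stages. Deriving a subclause always suffices.

(a) Write $C(t)$ for $L_1(t)\vee\dots\vee L_{j+1}(t)$. Each $C(u_l)$ comes from $F_0$, or from (4) at some $d_i$ with $i\le j$. We also have $C(e)$. The first two defining clauses give $z_l\approx u_l\vee z_l\approx z_{l+1}$. By congruence we obtain $C(z_l)$ for $l=M,\dots,1$, and so $C(d_{j+1})$.

(b) Clause (2) at $d_j$ gives a disjunction of atoms $L_{j+1}(u_l)$. If $j=1$, we use $L_2(a)$ instead. Clause (1) gives $\neg L_{j+1}(d_i)$ for $i\le j$. Congruence and the last defining clause then give $\neg L_{j+1}(u_l)\vee b_l$. Hence we obtain $b_1\vee\dots\vee b_M$.

(c) Fix $i\le j$. For $l=M,\dots,1$, we derive $\neg b_{l'}\vee z_l\not\approx d_i$ for all $l'$ with $l\le l'\le M$. For $l'=l$, this follows from the first and third defining clauses. For $l'>l$, it follows from the case $l'=l$, the second defining clause, and $\neg b_{l'}\vee z_{l+1}\not\approx d_i$. Taking $l=1$ and resolving with the result of (b) gives $d_{j+1}\not\approx d_i$.

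(d) Clause (5) at $(d_{j+1},d_i)$ now gives $\neg L_i(d_{j+1})$ for each $i\le j$. With (a), this gives $L_{j+1}(d_{j+1})$.

Finally, $L_k(d_k)$ contradicts (3). Each $j$ takes $O(kM^2)$ steps on clauses of length $O(M+k)$, and $M=k^{O(r)}$. ∎

The resolution refutation shows that, for $\psi'_k$, the factorial cost has not simply moved into the ground proof. The next result shows that the growth rate in Point 1 is the right one for plain terms.

**Theorem 4.** *Consider problems with one free sort and no background theory beyond the Booleans. Suppose there are at most $c$ function symbols with values in the free sort, counting constants, and that each has at most $r\ge1$ arguments, all of the free sort. If the smallest model has size $k$, then some plain minimal run returns sat after at most*
$$q\,k^{n+1}(3^rc)^k\,(k!)^{r-1}$$
*instances.*

*Proof.* In each round, take a model $\mathcal M$ of $F$ of minimum size. Its size is at most $k$. Start with $V=\{e\}$. As long as some function symbol applied to terms of $V$ yields an element not yet denoted by $V$, add that application to $V$.

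The resulting set $V$ is closed under subterms and has at most $k$ members. Its values are closed under all functions. By Lemma 1 and minimality, they make up the whole domain. If $\mathcal M$ satisfies all instances over $V$, return sat. Otherwise add one that it falsifies, which is necessarily new.

We count the possible sets $V$ with $j$ members. Such a set, together with a numbering of its members by $1,\dots,j$, is determined by giving for each number a top symbol and the numbers of the arguments. Each set has $j!$ numberings. Since $j^j\le3^jj!$, the number of sets is at most
$$(cj^r)^j/j!\ \le\ (3^rc)^j(j!)^{r-1}.$$
Each set yields at most $qk^n$ instances. Summing over $j\le k$ gives the bound. ∎

Thus, for fixed $r,q,n\ge1$ and $c\ge5$, the best plain strategy needs $(k!)^{r-1}2^{\Theta(k)}$ instances in the worst case.

### 6.2 Conditional Terms

One may ask whether a better choice of conditional terms could greatly reduce the size bound in Theorem 1. The next theorem shows that it cannot.

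**Theorem 5.** *Fix $n\ge2$ and let $m=2^\ell$ with $\ell\ge1$. There are a satisfiable and an unsatisfiable problem, each of size $O(\ell)$, with at most $n$ variables per formula and with $\kappa\le m+1$, on which every terminating minimal run ends with a set $F$ of size at least $m^n$. On these problems CFM-Solve keeps $F$ of size $O(m^{n+1}\log m)$.*

*Proof.* We use constants $e,a$, a unary function symbol $p$, and $n$-ary function symbols $f_1,\dots,f_n,g_1,\dots,g_n$. The latter define maps $\mathbf f$ and $\mathbf g$ on $n$-tuples. Unary predicates $P_1,\dots,P_\ell$ assign to each element $x$ an $\ell$-bit number $\nu(x)$. Let $\theta(\mathbf x)$ be
$$\bigwedge_{i}g_i(\mathbf f(\mathbf x))\approx x_i\ \wedge\ \bigvee_i f_i(\mathbf x)\not\approx e .$$
The formula $\forall\mathbf x\,\theta$ makes $\mathbf f$ injective but not surjective, so it has no finite model.

The unsatisfiable problem consists of
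$$\forall\mathbf x\,\theta\qquad\text{and}\qquad\forall x\,y\,\bigl(\nu(x)=\nu(y)\Rightarrow x\approx y\bigr).$$
By Proposition 1, it has $\kappa\le m+1$. The satisfiable problem consists of
$$\forall x\ \nu(p(x))=(\nu(x)+1)\bmod m\qquad\text{and}\qquad\forall\mathbf x\,\bigl(\theta\vee(a\not\approx e\wedge\nu(a)=\nu(e))\bigr).$$
The conditions on $\nu$ abbreviate Boolean circuits of size $O(\ell)$. In a finite model of the second problem, all $m$ numbers occur and one occurs twice. Adding a second element with number $0$ to $\{0,\dots,m-1\}$ gives a model. So $\kappa=m+1$. For both problems, the upper bound follows from Theorem 1.

Let $F$ be a set of instances of either problem, with fewer than $m^n$ distinct subterms headed by some $f_i$ or $g_i$. We show that $F$ has a model of size $m$. A minimal run therefore cannot stop at $F$.

Take the domain $\{0,\dots,m-1\}$. Let $\nu$ be the identity, $p$ the successor modulo $m$, and every constant $0$. Start with $\mathbf f$ and $\mathbf g$ undefined, and evaluate all subexpressions of $F$ from the bottom up.

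* When some $g_i$ is applied to a tuple $\mathbf v$ at which $\mathbf g$ is undefined, define $\mathbf g(\mathbf v)$ arbitrarily.
* When some $f_i$ is applied to a tuple $\mathbf u$ at which $\mathbf f$ is undefined, choose $\mathbf v\ne(0,\dots,0)$ at which $\mathbf g$ is undefined. Set $\mathbf f(\mathbf u)=\mathbf v$ and $\mathbf g(\mathbf v)=\mathbf u$.

Each application defines $\mathbf g$ at no more than one new tuple. So before any application, $\mathbf g$ is defined at no more than $m^n-2$ tuples, and the required $\mathbf v$ exists.

At the end, extend both maps arbitrarily. This changes none of the computed values. For every occurrence of $\theta(\mathbf t)$ in $F$, the second rule defined $\mathbf f$ at the value of $\mathbf t$, so $\theta(\mathbf t)$ is true. The other universal formula of each problem holds everywhere in this interpretation. Hence it is a model of $F$. ∎

## 7 Conclusion

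For quantifiers over free sorts and background theories with a decidable quantifier-free fragment, breadth-first names turn the correctness theorem of [17] into an exact description of when the modified procedure terminates. For a fixed number of variables, the ground problems have size polynomial in the input size and in $\kappa$. With plain terms, binary function symbols and candidates of minimum size, factorially many instances can be necessary.

We have not implemented the procedure. Conditional terms add case splits to the ground problem, and their effect on running time in practice remains to be measured. The gap between the exponents $n$ and $n+1$ in Theorem 5 also remains open.
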